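# Soft Margin Support Vector Classification Minimizes Buffered Probability at Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we extend the equivalence between the C-SVM and minimization of Buffered Probability of Exceedance (bPOE) to every real threshold. Norton, Mafusalov, and Uryasev proved this equivalence for finite samples in the convex case of their bPOE formulation, the EC-SVM. We first show that it holds in the non-convex case as well, for any norm and any integrable distribution, once the penalty and the margin of the C-SVM may change sign. The correspondence is explicit, and we find the exact penalty below which it fails. We then determine for which symmetric norms the non-convex case can be recovered from convex C-SVMs. If the norm is equivalent to the $L_\infty$ norm uniformly in the dimension, polynomially many convex C-SVMs suffice, up to an arbitrarily small fixed relative change in threshold. For every other symmetric norm, assuming the randomized Exponential Time Hypothesis, no polynomial time algorithm distinguishes an optimal bPOE of $0$ from one of at least $1-\varepsilon$, even if the threshold is relaxed by any constant factor.

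**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Non-Convex Optimization, Symmetric Norms

## 1. Introduction

The soft margin support vector machine (C-SVM) of Cortes and Vapnik (1995) is usually motivated by geometry, but it also has an exact probabilistic meaning. Its classifiers are those of the ν-SVM (Schölkopf et al., 2000; Chang and Lin, 2001). Pérez-Cruz et al. (2003) extended the ν-SVM to a non-convex problem, the Eν-SVM, and Takeda and Sugiyama (2008) identified this extension with superquantile minimization.

Norton, Mafusalov, and Uryasev (2017), cited below as NMU, approached the C-SVM through bPOE, the inverse of the superquantile. Their EC-SVM minimizes bPOE at threshold $-C$ and has the same classifiers as the Eν-SVM. Their main result, Theorems 1 and 2 of that paper, converts solutions of the C-SVM into solutions of the EC-SVM with $C\ge0$, and back. The proof compares KKT systems of convex programs, so it does not reach $C<0$. The non-convex case has been described geometrically (Takeda et al., 2012; Barbero et al., 2015) and as optimistic robust optimization (NMU; Norton, Takeda, and Mafusalov, 2017). To our knowledge, it has not been given a C-SVM counterpart.

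We provide this counterpart. For every real $C$, each EC-SVM solution rescales to a global solution of a C-SVM whose margin is $1$, $0$, or $-1$ and whose penalty is $C$ times the optimal bPOE. We prove a converse on the largest possible range of penalties. We also show that the three margins govern three consecutive intervals of thresholds, on each of which the full sets of optimal hyperplanes coincide. The theorems of NMU are the case of a finite sample and $C\ge0$.

A C-SVM with negative penalty is non-convex, so we next ask whether convex C-SVMs can do the same work. We settle this for all symmetric norms, under a standard complexity assumption. The closest earlier results concern $L_p$ norms. Mangasarian (1999) solved a related separating plane problem with $2n$ linear programs when $w$ is normalized in $L_\infty$. Maximizing an $L_p$ norm over a polytope is NP-hard for finite integer $p$ (Mangasarian and Shiau, 1986; Bodlaender et al., 1990), and the Euclidean case is hard to approximate within any constant (Brieden, 2002; see also Knauer et al., 2013). Our lower bound covers norms that depart from $L_\infty$ arbitrarily slowly, and its gap in probability is nearly all of $[0,1]$.

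Section 2 reviews the EC-SVM and defines the signed C-SVM. Section 3 expresses both optimal values through the Eν-SVM. Section 4 establishes the equivalence, and Section 5 summarizes it with a table and an example. Section 6 treats recovery from convex C-SVMs. Longer proofs are in the appendices.

## 2. bPOE, EC-SVM, Signed C-SVM

In this section, we fix notation and state the formulations to be compared. Let $\|\cdot\|$ be any norm on $\mathbb R^n$, with dual norm $\|\cdot\|^*$. Let $(X,y)\in\mathbb R^n\times\{-1,1\}$ be random, with $E\|X\|^*<\infty$ and
$$\nu_{\max}:=2\min\{P(y=1),P(y=-1)\}>0 .$$
A finite sample is identified with its empirical distribution. Write
$$L(w,b)=-y(w^TX+b),\qquad \Phi(w,b,t)=E[L(w,b)+t]^+ .$$
The function $\Phi$ is continuous and positively homogeneous. A *hyperplane* is a pair $(w,b)$ with $\|w\|=1$. Any pair with $w\neq0$ defines the hyperplane $(w,b)/\|w\|$.

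### 2.1 The EC-SVM

Following NMU, we use upper bPOE, $\bar p_z(Z)=\inf_{\gamma<z}E[Z-\gamma]^+/(z-\gamma)$. The EC-SVM with parameter $C\in\mathbb R$ is
$$\pi(C)=\inf_{w,b}\ E\big[L(w,b)+C\|w\|+1\big]^+ . \tag{1}$$
For a hyperplane $(w,b)$ we have
$$\bar p_{-C}(L(w,b))=\inf_{t>C}\frac{\Phi(w,b,t)}{t-C}, \tag{2}$$
and the ratio in (2) is the objective of (1) at $(w,b)/(t-C)$. By continuity at $w=0$, it follows that $\pi(C)$ is the infimum of bPOE over all hyperplanes. The function $\pi$ is nondecreasing.

### 2.2 The Signed C-SVM

For a margin $s\in\{-1,0,1\}$ and a penalty $\lambda\in\mathbb R$, we define the *signed C-SVM* by
$$V_s(\lambda)=\inf_{w,b}\ \lambda\|w\|+E[L(w,b)+s]^+ . \tag{3}$$
On a sample of size $N$, the case $s=1$, $\lambda\ge0$ is the C-SVM of NMU with parameter $\hat C=N\lambda$ and objective divided by $N$. With $s=-1$, small misclassifications are free. With $s=0$, any solution with $w\ne0$ defines a hyperplane minimizing $E[L(w,b)]^+$, which is the criterion of Mangasarian (1999).

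## 3. Optimal Values and the Eν-SVM

In this section, we show that one convex function of one variable determines the optimal values of (1) and (3). The homogenization we use is familiar from fractional programming (Charnes and Cooper, 1962; Dinkelbach, 1967). Throughout, $\nu$ ranges over $[0,\nu_{\max}]$. Let
$$g(\nu)=\sup\{\nu t-\Phi(w,b,t):\ \|w\|=1,\ b,t\in\mathbb R\},\qquad \lambda_*=\min_\nu g(\nu),$$
and let $S_\nu$ be the set of triples $(w,b,t)$ attaining the supremum. Thus $-g(\nu)$ is the optimal value of the Eν-SVM.

**Lemma 1** *The function $g$ is finite, convex, and continuous, with $g(0)=0$. If $0<\nu<\nu_{\max}$, then $S_\nu$ is nonempty, and each $(w,b,t)\in S_\nu$ satisfies*
$$g(\nu')\ge g(\nu)+t(\nu'-\nu)\quad\text{for all }\nu'\in[0,\nu_{\max}]. \tag{4}$$

**Proof** We have $\Phi(w,b,t)\ge\frac{\nu_{\max}}2([t-b]^++[t+b]^+)-\|w\|E\|X\|^*$. Therefore
$$\Phi(w,b,t)-\nu t\ \ge\ \tfrac12\min\{\nu,\nu_{\max}-\nu\}\big(|t-b|+|t+b|\big)-\|w\|E\|X\|^* . \tag{5}$$
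This gives finiteness, and attainment for $0<\nu<\nu_{\max}$. A supremum of affine functions is convex and lower semicontinuous, so the finite function $g$ is continuous on its interval. Letting $t\to-\infty$ gives $g(0)=0$. Using $(w,b,t)$ in the supremum for $g(\nu')$ gives (4). ■

Now set
$$G_{\lambda,\nu}(w,b,t)=\Phi(w,b,t)+\lambda\|w\|-\nu t .$$
By homogeneity, and by continuity at $w=0$,
$$g(\nu)\le\lambda\iff G_{\lambda,\nu}\ge0\text{ everywhere}. \tag{6}$$
Both SVM objectives are restrictions of this function:
$$\begin{aligned}
G_{C\nu,\nu}(w,b,1+C\|w\|)&=\text{objective of (1)}-\nu,\\
G_{\lambda,\nu}(w,b,s)&=\text{objective of (3)}-s\nu .
\end{aligned} \tag{7}$$

**Proposition 1** *For every $C\in\mathbb R$, every $\lambda\ge\lambda_*$, and $s=\pm1$,*
$$\pi(C)=\max\{\nu: g(\nu)\le C\nu\},\qquad V_s(\lambda)=\max\{s\nu: g(\nu)\le\lambda\}.$$
*Moreover, $\lambda_*=\min_{C}C\pi(C)\le0$. We have $\lambda_*=0$ if and only if some hyperplane satisfies $L(w,b)\le0$ almost surely.*

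**Proof** Both constraint sets are nonempty compact intervals, and (6) and (7) give "$\ge$" in both formulas. We prove the reverse inequalities.

Write $\{\nu:g(\nu)\le C\nu\}=[0,\nu_0]$. If $\nu_0=\nu_{\max}$, the value $\nu_0$ is achieved in (1) by $w=0$ and one of $b=\pm1$. Otherwise take $\nu\in(\nu_0,\nu_{\max})$ and $(w,b,t)\in S_\nu$. Then
$$0\le\Phi(w,b,t)=\nu t-g(\nu)<\nu(t-C).$$
Hence $t>C$, and $\pi(C)<\nu$ by (2). Let $\nu\downarrow\nu_0$.

Next write $\{\nu:g(\nu)\le\lambda\}=[\nu_1,\nu_2]$. If $s=1$ and $\nu_2=\nu_{\max}$, use the same constant classifier. If $s=-1$ and $\nu_1=0$, use $(w,b)=0$. Otherwise take $\nu\in(\nu_2,\nu_{\max})$ when $s=1$, and $\nu\in(0,\nu_1)$ when $s=-1$. Let $(w,b,t)\in S_\nu$. Since $g(\nu)>\lambda$, inequality (4) with $\nu'\in[\nu_1,\nu_2]$ gives $st>0$. The objective of (3) at $(w,b)/|t|$ is then
$$\frac{\nu t-g(\nu)+\lambda}{|t|}<s\nu .$$
Let $\nu$ tend to $\nu_2$ or $\nu_1$, respectively.

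The first formula gives $C\pi(C)\ge g(\pi(C))\ge\lambda_*$. If $\lambda_*=0$, equality holds at $C=0$. If $\lambda_*=g(\nu)<0$, take $C=\lambda_*/\nu<0$. Then $\pi(C)\ge\nu$, so $C\pi(C)\le\lambda_*$.

Finally, a hyperplane with $L\le0$ almost surely gives $g\ge0$ by taking $t=0$. Conversely, suppose $g\ge0$, and take $(w,b,t)\in S_\nu$ with $\nu\downarrow0$. Inequality (4) at $\nu'=0$ and $\nu'=\nu_{\max}$ shows that $t$ is nonnegative and bounded. Thus $\Phi(w,b,0)\le\Phi(w,b,t)\le\nu t\to0$. Since $\Phi(w,b,0)\ge\nu_{\max}|b|/2-E\|X\|^*$, these hyperplanes have a limit point, and it satisfies $\Phi(w,b,0)=0$. ■

## 4. Connecting the EC-SVM and Signed C-SVM

In this section, we prove the equivalence. Theorem 1 starts from a solution of the signed C-SVM, Theorem 2 starts from a solution of the EC-SVM, and Theorem 3 compares entire solution sets. Optimality always means global optimality.

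**Theorem 1** *Let $s=\pm1$ and $\lambda\ge\lambda_*$. Suppose $(w^*,b^*)$ is optimal for (3) and $\Phi(w^*,b^*,s)>0$. Then $\nu=sV_s(\lambda)$ lies in $(0,\nu_{\max}]$. With*
$$C=\frac\lambda\nu,\qquad \mu=\frac1{s-C\|w^*\|},$$
*we have $\mu>0$, the pair $(\mu w^*,\mu b^*)$ is optimal for (1), and $\pi(C)=\nu$.*

*The range of $\lambda$ is exact for every distribution: if $\lambda<\lambda_*$, no $C$ satisfies $\lambda=C\pi(C)$.*

**Proof** By Proposition 1, $\nu\in[0,\nu_{\max}]$ and $g(\nu)\le\lambda$. If $\nu=0$, then $\lambda\ge0$ and $0=V_s(\lambda)\ge\Phi(w^*,b^*,s)>0$, which is impossible. Hence $\nu>0$, and
$$0<\Phi(w^*,b^*,s)=s\nu-\lambda\|w^*\|=\nu(s-C\|w^*\|).$$
So $\mu$ is well defined and positive. Since $1+C\|\mu w^*\|=\mu s$, the objective of (1) at $(\mu w^*,\mu b^*)$ equals $\mu\Phi(w^*,b^*,s)=\nu$. On the other hand, $g(\nu)\le C\nu$ gives $\pi(C)\ge\nu$. The last assertion follows from $\lambda_*=\min_C C\pi(C)$. ■

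**Theorem 2** *Let $C\in\mathbb R$ and suppose $(w^*,b^*)$ is optimal for (1). Put*
$$\tau=1+C\|w^*\|,\qquad s=\operatorname{sign}\tau,\qquad\lambda=C\pi(C).$$
*Let $\mu=1/|\tau|$ if $\tau\ne0$, and $\mu=1$ otherwise. Then $(\mu w^*,\mu b^*)$ is optimal for (3), and $V_s(\lambda)=s\pi(C)$.*

**Proof** Let $\nu=\pi(C)$. Proposition 1 and (6) give $G_{\lambda,\nu}\ge0$. By (7), this function vanishes at $(w^*,b^*,\tau)$, and so also at $(\mu w^*,\mu b^*,s)$. The second line of (7) finishes the proof. ■

To recover the theorems of NMU, take a finite sample, $s=1$, and $C\ge0$. Their optimal dual variables satisfy $\sum_i\beta_i^*=N\nu$ by strong duality, so $\lambda=C\nu$ becomes their relation $\hat C=C\sum_i\beta_i^*$. The scaling factors also agree, and their non-separability assumption implies $\Phi(w^*,b^*,1)>0$.

The sign in Theorem 2 has a statistical meaning. NMU identify $-\tau/\|w^*\|$ as a quantile of the normalized loss, and the sign of this quantile also appears in the generalization bounds of Takeda and Sugiyama (2008). The next theorem shows that, in the nontrivial range and apart from at most two thresholds, this sign depends only on $C$.

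Let $I=(C_{\min},C_{\max})$ be the interior of the interval $\{C:0<\pi(C)<\nu_{\max}\}$. Below $C_{\min}$ the optimal bPOE is zero, and above $C_{\max}$ a constant classifier solves (1).

**Theorem 3** *Suppose $I$ is nonempty. There are $C_{\min}\le C_-\le C_+\le C_{\max}$ such that the possibly empty intervals*
$$I_{-1}=(C_{\min},C_-),\qquad I_0=(C_-,C_+),\qquad I_1=(C_+,C_{\max})$$
*have the following properties.*

*(a) The penalty $C\pi(C)$ is strictly decreasing on $I_{-1}$, equal to $\lambda_*$ on $I_0$, and strictly increasing on $I_1$. Every $C\in I$ with $C>\lambda_*$ lies in $I_1$.*

*(b) For $C\in I_s$, the following sets of hyperplanes are nonempty and equal:*

- *the minimizers of $\bar p_{-C}(L(w,b))$;*
- *the hyperplanes defined by solutions of the EC-SVM (1);*
- *the hyperplanes defined by solutions of (3) with margin $s$ and penalty $C\pi(C)$.*

The proof is in Appendix A.

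## 5. The Full Correspondence

Here we collect the results in a table, for $C\in I$ and $\lambda=C\pi(C)$.

| EC-SVM parameter | Margin $s$ | Penalty | Value of (3) |
|---|---|---|---|
| $C\ge0$ (the case of NMU) | $1$ | $\lambda\ge0$ | $\pi(C)$ |
| $C_+<C<0$ | $1$ | $\lambda_*<\lambda<0$ | $\pi(C)$ |
| $C_-<C<C_+$ | $0$ | $\lambda=\lambda_*$ | $0$ |
| $C<C_-$ | $-1$ | $\lambda_*<\lambda<0$ | $-\pi(C)$ |

An example shows that the negative margin is needed, and that existence of a solution cannot replace the condition $\lambda\ge\lambda_*$. Let $n=1$ and let $y$ be a fair sign. Let $X=-yU$, where $U$ is independent of $y$ and uniform on the list $(3,-2,-1,-1)$. Then $L=wU-yb$, and $b=0$ minimizes $\Phi(w,\cdot,t)$ by Jensen's inequality. Computing with $w=\pm1$ gives
$$g(\nu)=\max\{-2\nu,\ -\nu-\tfrac14,\ \nu-1,\ 2\nu-\tfrac74\},$$
where the first two pieces come from $w=-1$. Thus $\lambda_*=-5/8$, $I=(-2,1/4)$, and $C_-=C_+=-5/3$.

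For $-2<C<-5/3$, every bPOE minimizer has $w=-1$. However, $\Phi(-1,0,t)>\Phi(1,0,t)$ for all $t\ge0$. So no problem (3) with $s\in\{0,1\}$ produces such a hyperplane, whatever its penalty.

Now take $s=1$ and $\lambda=-16/25<\lambda_*$. Problem (3) has the solution $(1,0)$, with value $9/25$. The formula of Theorem 1 would give $C=-16/9$, where this hyperplane is not optimal.

## 6. Recovering the Non-Convex Case from Convex C-SVMs

In this section, we determine when negative penalties can be avoided. For $C<0$ and a finite set $\Delta\subset\mathbb R^n$, consider
$$\hat\pi_\Delta(C)=\min_{\delta\in\Delta}\ \inf_{w,b}\ E\big[L(w,b)+C\delta^Tw+1\big]^+ . \tag{8}$$
Each inner problem is the convex C-SVM with zero penalty on the translated data $(X-Cy\delta,\,y)$. Formula (8) is the optimistic robust formulation of NMU, restricted to finitely many disturbances.

A *symmetric norm* is a norm on finitely supported sequences that is invariant under permutations and sign changes of coordinates, scaled so that coordinate vectors have norm one. It restricts to every $\mathbb R^n$, is monotone in the absolute values of the coordinates, and lies between the $L_\infty$ and $L_1$ norms. Let $\varphi(k)$ be the norm of a vector with $k$ ones and all other entries zero. Then $\varphi$ is bounded exactly when the norm is equivalent to $L_\infty$ uniformly in $n$.

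Our lower bound uses the following consequence of the randomized Exponential Time Hypothesis, obtained from the reduction of Chen et al. (2006).

**Assumption 1** *There is no exponent $a$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(R^a)$ whether an $R$-vertex graph has a $k$-clique.*

**Theorem 4** *Fix a symmetric norm.*

*(a) Suppose $\varphi$ is bounded, and fix $K>1$. In time polynomial in $n$, one can construct a set $\Delta\subset\mathbb Q^n$ such that, for every distribution as in Section 2 and every $C<0$,*
$$\pi(C)\le\hat\pi_\Delta(C)\le\pi(C/K).$$
*Any $(w,b)$ attaining (8) has objective at most $\pi(C/K)$ in (1).*

*(b) Suppose $\varphi$ is unbounded, and fix rationals $C<0$, $K\ge1$, and $\varepsilon\in(0,1)$. Under Assumption 1, no bounded-error randomized polynomial time algorithm distinguishes rational samples with $\pi(C/K)=0$ from those with $\pi(C)\ge1-\varepsilon$. The dimension is part of the input, and numbers are written in binary.*

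The two parts are proved in Appendices B and C. Any estimate between $\pi(C)$ and $\pi(C/K)$ would distinguish the two cases in (b). So for unbounded $\varphi$, no polynomial time procedure achieves the guarantee of (a) for any $K$, even if it transforms the data and selects its convex problems adaptively.

## 7. Conclusion

We have shown that soft margin classification and bPOE minimization remain equivalent after convexity is lost. The relation $\lambda=C\pi(C)$ holds at every threshold. As $C$ decreases, the penalty falls to $\lambda_*$, the margin changes sign, and the penalty rises again.

We have also characterized the symmetric norms for which polynomially many convex C-SVMs approximate the non-convex case. They are the norms equivalent to $L_\infty$. The necessity of this condition rests on Assumption 1, and all other results are unconditional.

## Appendix A. Proof of Theorem 3

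Fix $C\in I$, and put $\nu=\pi(C)$ and $\lambda=C\nu$. Since $\nu<\nu_{\max}$, Proposition 1 and continuity of $g$ give $g(\nu)=C\nu$. In particular $\nu$ determines $C$, so $\pi$ is strictly increasing on $I$.

**Part (a).** Let $[\nu_-,\nu_+]$ be the set of minimizers of $g$. Define
$$C_-=\sup\{C\in I:\pi(C)<\nu_-\},\qquad C_+=\inf\{C\in I:\pi(C)>\nu_+\},$$
with the values $C_{\min}$ and $C_{\max}$, respectively, if the sets are empty. By strict monotonicity, we have $\nu<\nu_-$ on $I_{-1}$, $\nu_-<\nu<\nu_+$ on $I_0$, and $\nu>\nu_+$ on $I_1$. The first claim follows from $C\pi(C)=g(\pi(C))$ and convexity of $g$.

If $C\in I$ and $C>\lambda_*$, then $g(\nu_+)=\lambda_*\le\lambda_*\nu_+\le C\nu_+$, so $\pi(C)\ge\nu_+$. Equality would give $\nu_+>0$ and $\lambda_*=C\nu_+>\lambda_*\nu_+\ge\lambda_*$. Thus $\pi(C)>\nu_+$ on the open set $I\cap(\lambda_*,\infty)$, which therefore lies in $I_1$.

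**Part (b).** The function $G_{\lambda,\nu}$ is nonnegative. Its zeros with $w\ne0$ are the positive multiples of points of $S_\nu$. By (5), its only zero with $w=0$ is the origin. Let $\mathcal H$ be the nonempty set of hyperplanes occurring in $S_\nu$. We show that all three sets equal $\mathcal H$.

First, every $(w,b,t)\in S_\nu$ has $t>C$. Indeed, $\Phi(w,b,t)=\nu(t-C)$ gives $t\ge C$. If $t=C$, then (4) gives $g(\nu')\ge C\nu'$ for all $\nu'$. This forces $\pi(C')=0$ for all $C'<C$, contrary to $C\in I$.

It follows that $(w,b,t)/(t-C)$ is a zero of $G_{\lambda,\nu}$ of the form $(w',b',1+C\|w'\|)$. By (7), the solutions of (1) correspond exactly to zeros of this form. So they define exactly $\mathcal H$.

By (2), each hyperplane in $\mathcal H$ minimizes bPOE. Conversely, suppose a hyperplane $(w,b)$ has bPOE equal to $\nu$. A minimizing sequence in (2) is bounded, because the ratio tends to $1>\nu$ as $t\to\infty$. Any limit point $t$ satisfies $\Phi(w,b,t)=\nu(t-C)$, so $(w,b)\in\mathcal H$.

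Finally, let $C\in I_s$. Inequality (4) at $\nu'=\nu_-$ and $\nu'=\nu_+$ shows that every $(w,b,t)\in S_\nu$ has $\operatorname{sign}t=s$. Each such point therefore has a positive multiple with last coordinate $s$. By (7), the solutions of (3) correspond exactly to the zeros of $G_{\lambda,\nu}$ with last coordinate $s$. Those with $w\ne0$ define exactly $\mathcal H$. ■

## Appendix B. Proof of Theorem 4(a)

Let $w^{(k)}$ retain $k$ entries of $w$ of largest absolute value and set the others to zero. We claim that some $k$ satisfies $\|w\|\le\sqrt K\|w^{(k)}\|$ for all $w$.

Otherwise, for each $k$ there is a nonnegative, nonincreasing, finitely supported $u_k$ with first entry $1$ and
$$\|u_k\|\ge\|u_k^{(k)}\|+\sqrt K-1 . \tag{9}$$
Pass to a subsequence converging coordinatewise to a nonincreasing sequence $u$. Put $F=\lim_j\|u^{(j)}\|\le\sup\varphi$. Then $\liminf_k\|u_k^{(k)}\|\ge F$.

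Given $\theta>0$, choose $j$ with $u(j)\le\inf_iu(i)+\theta$. For large $k$ we have $u_k(i)\le u(i)+\theta$ for $i\le j$. For $i>j$ we then have $u_k(i)\le u_k(j)\le u(i)+2\theta$. Hence $\|u_k\|\le F+2\theta\sup\varphi$, which contradicts (9) for small $\theta$. This proves the claim.

Fix such a $k$. By compactness, the dual unit ball in $\mathbb R^k$ contains a finite rational set $\Delta_0$ with $\max_{\delta\in\Delta_0}\delta^Tu\ge\|u\|/\sqrt K$ for all $u\in\mathbb R^k$. Form $\Delta$ by placing these vectors on each set of $k$ coordinates of $\mathbb R^n$, or by truncating them if $n<k$. Then $|\Delta|=O(n^k)$ and
$$\|w\|/K\le\max_{\delta\in\Delta}\delta^Tw\le\|w\| .$$
Since $C<0$, for each $(w,b)$ the minimum over $\delta$ of the objective in (8) lies between the objectives of (1) with parameters $C$ and $C/K$. Both assertions follow. ■

## Appendix C. Proof of Theorem 4(b)

Suppose a distinguishing algorithm exists, and put $\Gamma=8K$. We first use it to approximate the maximum of the norm over a polytope. We then encode cliques by a polytope with a large gap in Euclidean norm, and transfer that gap to $\|\cdot\|$ with a Gaussian matrix.

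### C.1 From Polytopes to Samples

**Lemma 2** *Given the supposed algorithm, there is a bounded-error randomized polynomial time test with the following behavior. Its input is a rational linear system describing a possibly empty set $Q\subseteq[0,1]^D$, and a rational matrix $T$ with $D$ columns. It accepts if $\|Tx\|\ge\Gamma$ for some $x\in Q$. It rejects if $\|Tx\|\le1$ for all $x\in Q$.*

**Proof** Multiplying all features by $a>0$ replaces $\pi(\cdot)$ by $\pi(\cdot/a)$. So it suffices to construct a sample for $C=-1/4$. Write $Q=\{x:Ax\le d\}$ and form the cone
$$\mathcal K=\Big\{w=\Big(Tx,\ \frac{x}{D+1},\ \frac{t}{D+1}\Big):\ Ax\le td,\ \ 0\le x\le t\mathbf 1\Big\}.$$
Since $x$ and $t$ can be read off from $w$, we can write $\mathcal K=\{w:a_i^Tw\le0,\ i=1,\dots,\ell\}$ and $t=e^Tw$, with explicit rational vectors $a_i$ and $e$.

Let $r(w)=\max_i[a_i^Tw]^+$. By Hoffman's bound, every $w$ is within $L_1$ distance $Hr(w)$ of $\mathcal K$, for an integer $H$ computable in polynomial time (Schrijver, 1986, Theorem 10.5, with Cramer's rule). Put $H'=(1+2\|e\|_\infty)H$ and $J=\lceil\ell/\varepsilon\rceil$.

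To a vector $u$ associate the two labeled points $(-u,1)$ and $(u,-1)$. Their losses are $u^Tw-b$ and $u^Tw+b$. Our sample consists of $J$ such pairs for $u=e$, and one pair for each $u=JH'a_i$.

Suppose $\|Tx\|\ge8K$ for some $x\in Q$. Take the corresponding $w\in\mathcal K$ with $t=1$, and $b=0$. All losses are at most $1$, while $1+(C/K)\|w\|\le-1$. Thus $\pi(C/K)=0$.

Suppose instead that $\|Tx\|\le1$ on $Q$. Then $\|w\|\le2e^Tw$ on $\mathcal K$, because $x/t\in Q$ when $t>0$, and $w=0$ when $t=0$. Consequently,
$$\|w\|\le2e^Tw+H'r(w)\quad\text{for every }w .$$
Bound the sum of hinge terms in (1) using the $J$ pairs for $e$ and, if $r(w)>0$, the pair for a most violated inequality. For every $(w,b)$, that sum is at least
$$2J\Big(e^Tw+1-\frac{\|w\|}4\Big)+2\Big(JH'r(w)-\frac{\|w\|}4\Big)\ \ge\ 2J\Big(1+e^Tw+H'r(w)-\frac{\|w\|}2\Big)\ \ge\ 2J .$$
Hence $\pi(C)\ge J/(J+\ell)\ge1-\varepsilon$. Running the supposed algorithm on this sample gives the test. ■

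### C.2 From Cliques to Polytopes

The next construction combines local distributions in the style of Sherali and Adams (1990) with linear hashing. Linear encodings of a clique were used to create approximation gaps by Lin (2021).

**Lemma 3** *Fix integers $k,q\ge2$, and put $B=q^k$. Given a graph with a prime number $R\ge q$ of vertices, one can construct a linear system describing a set $Q\subseteq[0,1]^D$, in time polynomial in $R$ with exponent independent of $k$ and $q$. Each $x\in Q$ has $B$ designated blocks $x^\sigma\in\mathbb R^R$, which are probability vectors, and the following hold.*

*(i) If the graph has a $k$-clique, then for some $x\in Q$ every block is a coordinate vector.*

*(ii) Otherwise, every $x\in Q$ satisfies $\frac1B\sum_\sigma\|x^\sigma\|_\infty\le2k/\sqrt q$.*

**Proof** Identify the vertices with the field $\mathbb F_R$. Introduce symbols $v_1,\dots,v_k$, and a symbol $h_\sigma$ for each word $\sigma$ over $\{0,\dots,q-1\}$ of length $0,\dots,k$. Symbols take values in $\mathbb F_R$, subject to two kinds of rules:

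- $v_i$ and $v_j$ are adjacent whenever $i\ne j$;
- $h_{\sigma a}=h_\sigma+av_j$ for each $1\le j\le k$, each word $\sigma$ of length $j-1$, and each letter $a$.

A point of $Q$ specifies a joint distribution for each set of at most three symbols. We require consistent marginals, and probability zero for assignments violating a rule. These are linear conditions on $O_{k,q}(R^3)$ variables. The blocks are the distributions of $h_\sigma$ for words of length $k$. A clique $v_1,\dots,v_k$ gives (i), by taking $h_\sigma=\sum_i\sigma_iv_i$.

For (ii), fix $x\in Q$. We write $\Pr$ for its probabilities, which are well defined for events involving at most three symbols. For a word $\sigma$ of length $j-1$, draw two independent pairs $(h,v)$ and $(h',v')$ from the distribution of $(h_\sigma,v_j)$. Let $c(\sigma a)$ be the probability that they are distinct and $h+av=h'+av'$. Two distinct pairs satisfy this equation for at most one $a$, so
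$$\frac1q\sum_a c(\sigma a)\le\frac1q . \tag{10}$$
For a value $z$, let $p$ be the total mass of the pairs with $h+av=z$, and let $p'$ be the largest mass of one such pair. Then $p=\Pr(h_{\sigma a}=z)$, and
$$c(\sigma a)\ge p^2-pp'\ge(p-p')^2 . \tag{11}$$

Now fix a word $\sigma$ of length $k$. Write $h_j$ and $c_j$ for the symbol and collision probability of its prefix of length $j$. Let $z_k$ be a most likely value of $h_k$. For $j=k,\dots,1$, let $(z_{j-1},u_j)$ be a most likely value of $(h_{j-1},v_j)$ among those with $z_{j-1}+\sigma_ju_j=z_j$. Put $\mathcal E_j=\{h_j=z_j\}$ and $\mathcal F_j=\{v_j=u_j\}$. By (11),
$$\Pr(\mathcal E_j\setminus\mathcal E_{j-1})\le\sqrt{c_j},\qquad\Pr(\mathcal E_j\setminus\mathcal F_j)\le\sqrt{c_j}.$$

For three events, each involving one symbol, we have
$$\Pr(\mathcal A\setminus\mathcal C)\le\Pr(\mathcal A\setminus\mathcal B)+\Pr(\mathcal B\setminus\mathcal C),$$
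because those symbols have a joint distribution. Repeated use gives $\Pr(\mathcal E_k\setminus\mathcal F_j)\le\eta$ for every $j$, where $\eta=\sum_{i=1}^k\sqrt{c_i}$. The distribution of $(h_k,v_i,v_j)$ then gives
$$\Pr(\mathcal F_i\cap\mathcal F_j)\ge\Pr(\mathcal E_k)-2\eta .$$
If the right side were positive, $u_1,\dots,u_k$ would form a clique. Thus $\|x^\sigma\|_\infty=\Pr(\mathcal E_k)\le2\sum_i\sqrt{c_i}$. Averaging over $\sigma$ with (10) and Jensen's inequality proves (ii). ■

### C.3 A Gaussian Estimate

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and put
$$M_n=E\|\gamma\|,\qquad\beta_n=\max\{\|u\|:u\in\mathbb R^n,\ \|u\|_2=1\}.$$
The ratio of these quantities is the one used in the proof of Dvoretzky's theorem by Milman (1971).

**Lemma 4** *If $\varphi$ is unbounded, then $M_n\to\infty$ and $\beta_n\sqrt{\ln n}/M_n\to0$.*

**Proof** Let $r=\lfloor\sqrt n\rfloor$ and $j\le r$. The $i$th largest absolute entry of a Euclidean unit vector is at most $i^{-1/2}$. Splitting at ranks $j$ and $r$ gives
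$$\beta_n\le\varphi(j)+\frac{\varphi(r)}{\sqrt j}+\frac{\varphi(n)}{\sqrt r}.$$
Jensen's inequality for the vector $(|\gamma_i|)_i$ gives $M_n\ge c\,\varphi(n)$, with $c>0$ absolute. Next take $r$ disjoint groups of $r$ coordinates. The vector of their largest absolute entries has norm at most $\|\gamma\|$. After decreasing $c$, each of its entries has mean at least $c\sqrt{\ln n}$. So Jensen's inequality also gives $M_n\ge c\sqrt{\ln n}\,\varphi(r)$. Therefore
$$\frac{c\,\beta_n\sqrt{\ln n}}{M_n}\le\frac{\varphi(j)}{\varphi(r)}+\frac1{\sqrt j}+\sqrt{\frac{\ln n}r}.$$
Let $n\to\infty$, and then $j\to\infty$. ■

We use two standard Gaussian inequalities. The Poincaré inequality gives $\operatorname{Var}\|\gamma\|\le\beta_n^2$, so $\|\gamma\|/M_n\to1$ in probability. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) states that, for an $n\times m$ matrix $W$ of independent standard Gaussians and a nonempty bounded set $U\subset\mathbb R^m$,
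$$E\sup_{u\in U}\|Wu\|\le c_0\Big(M_n\sup_{u\in U}\|u\|_2+\beta_n\,E\sup_{u\in U}\zeta^Tu\Big). \tag{12}$$
Here $\zeta$ is standard Gaussian in $\mathbb R^m$, and $c_0$ is an absolute constant.

### C.4 Completing the Reduction

Fix $k$. Choose a perfect square $q$ so large that $\kappa=2k/\sqrt q$ satisfies $336c_0\Gamma^2\sqrt\kappa\le1$. Given a graph, add isolated vertices so that its order $R$ is prime, which at most doubles the order. We may assume that $R$ exceeds any constant depending on $k$, $K$, and the norm, since smaller graphs can be handled by enumeration.

Take $Q$ from Lemma 3. Let $u(x)\in\mathbb R^{BR}$ be the concatenation of the blocks of $x$, divided by $\sqrt B$. Draw an $R\times BR$ standard Gaussian matrix $W$, define $Tx=Wu(x)$, and write $M=M_R$.

If there is a $k$-clique, some $x\in Q$, chosen independently of $W$, has $\|u(x)\|_2=1$. Then $Tx$ is standard Gaussian.

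If there is none, every $x\in Q$ has $\|u(x)\|_2^2\le\kappa$, because a probability vector satisfies $\|x^\sigma\|_2^2\le\|x^\sigma\|_\infty$. For nonempty $Q$, maximizing separately over each block gives $E\sup_{x\in Q}\zeta^Tu(x)\le\sqrt{2B\ln R}$. Since $B$ and $\kappa$ are fixed, (12) and Lemma 4 yield
$$E\sup_{x\in Q}\|Tx\|\le2c_0\sqrt\kappa\,M$$
for large $R$.

Let $\gamma$ be the first column of $W$. Generate $W$ to $O(\log R)$ bits per entry, so that rounding changes $\|\gamma\|$ and every $\|Tx\|$, $x\in Q$, by at most $1=o(M)$. Concentration and Markov's inequality give the following statements for the rounded matrix.

- With probability $1-o(1)$, we have $M/2\le\|\gamma\|\le2M$.
- If there is a $k$-clique, then with probability $1-o(1)$ some $x\in Q$ has $\|Tx\|\ge M/2$.
- If there is none, then with probability at least $0.9-o(1)$ every $x\in Q$ has $\|Tx\|\le21c_0\sqrt\kappa\,M$.

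It remains to find the scale $M$. The test of Lemma 2 does this, so we need not assume that the norm is computable. By repetition, we make the total error probability of the following $O(\log R)$ calls at most $0.01$.

For each power of two $\rho\in[1,2R]$, run the test on the set $\{1\}\subset[0,1]$ and the matrix $\Gamma\gamma/\rho$. It accepts when $\rho\le\|\gamma\|$ and rejects when $\rho\ge\Gamma\|\gamma\|$. On the first event above, $1\le\|\gamma\|\le2M\le2R$. The largest accepted $\rho$ therefore satisfies
$$M/4\le\rho\le2\Gamma M .$$

Finally, run the test on $Q$ and $T'=4\Gamma^2T/\rho$. If there is a $k$-clique, some $x\in Q$ has $\|T'x\|\ge\Gamma$. If there is none, every $x\in Q$ has $\|T'x\|\le336c_0\Gamma^2\sqrt\kappa\le1$.

This decides the existence of a $k$-clique with probability greater than $2/3$. The running time is $O(R^a)$, where the implied constant depends on $k$ but $a$ does not. This contradicts Assumption 1. ■

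## References

Á. Barbero, A. Takeda, and J. López. Geometric intuition and algorithms for Eν-SVM. *Journal of Machine Learning Research*, 16:323–369, 2015.

H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10(2):203–225, 1990.

A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28:201–209, 2002.

C.-C. Chang and C.-J. Lin. Training ν-support vector classifiers: theory and algorithms. *Neural Computation*, 13(9):2119–2147, 2001.

A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 9:181–186, 1962.

J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20(3):273–297, 1995.

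W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

C. Knauer, S. König, and D. Werner. Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414, 2013.

B. Lin. Constant approximating k-clique is W[1]-hard. In *Symposium on Theory of Computing*, 2021.

O. L. Mangasarian. Arbitrary-norm separating plane. *Operations Research Letters*, 24:15–23, 1999.

O. L. Mangasarian and T.-H. Shiau. A variable-complexity norm maximization problem. *SIAM Journal on Algebraic and Discrete Methods*, 7(3), 1986.

V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5, 1971.

M. Norton, A. Mafusalov, and S. Uryasev. Soft margin support vector classification as buffered probability minimization. *Journal of Machine Learning Research*, 18(68):1–43, 2017.

M. Norton, A. Takeda, and A. Mafusalov. Optimistic robust optimization with applications to machine learning. arXiv:1711.07511, 2017.

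F. Pérez-Cruz, J. Weston, D. J. L. Herrmann, and B. Schölkopf. Extension of the ν-SVM range for classification. *NATO Science Series III*, 190:179–196, 2003.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12(5):1207–1245, 2000.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

A. Takeda, H. Mitsugi, and T. Kanamori. A unified robust classification model. In *International Conference on Machine Learning*, 2012.

A. Takeda and M. Sugiyama. ν-support vector machine as conditional value-at-risk minimization. In *International Conference on Machine Learning*, pages 1056–1063, 2008.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
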